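# Time Windows, Network Flows and the Universality of a Two Machine Scheduling Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Margot, Queyranne and Wang showed that the completion time linear programming (LP) relaxation of $1|\text{prec}|\sum w_jC_j$ can be solved by network flows. We ask which of the standard extensions of this relaxation share that property. On the positive side, the single machine relaxation with release dates and deadlines can be solved exactly in strongly polynomial time. For $n$ jobs and integer data at most $U$, it can also be solved by $O(\log nU)$ minimum cost flow computations. On the negative side, for every fixed $m\ge2$, every rational polytope is affinely isomorphic to a face of the $m$ machine relaxation. The precedence constraints can be taken to be disjoint chains of at most three jobs, and the processing times are exponentially large but of polynomial length. Hence the two machine relaxation has a strongly polynomial algorithm if and only if general linear programming has one. We also give linear-size reductions from linear programming, with only polynomial growth of the numbers, to the relaxations with precedence delays, with shifted parallel inequalities, and with a growing number of machines.

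*Subject classifications:* Production/scheduling: completion time relaxations. Networks/graphs, flow algorithms: decomposition. Programming, linear: universality, strongly polynomial algorithms.

## 1 Introduction

In the problem $1|\text{prec}|\sum w_jC_j$, one machine must process $n$ jobs, with processing times $p_j>0$ and weights $w_j\ge0$, in an order compatible with an acyclic digraph $(N,\mathcal A)$. The cost of a schedule is the weighted sum of its completion times $C_j$. A classical relaxation uses only the variables $C_j$. It has one constraint for each arc, and one *parallel inequality* for each set of jobs (Queyranne 1993). Versions with release dates, parallel machines and precedence delays underlie the approximation algorithms of Schulz (1996), Hall et al. (1997) and Queyranne and Schulz (2006), all of which rely on a general LP solver.

Margot, Queyranne and Wang (2003) found that no such solver is needed in the basic case. The relaxation splits along the decomposition of Sidney (1975), and on each block it is essentially the dual of a minimum cost flow problem. We ask whether this is a general feature of completion time relaxations. It turns out that it survives release dates and deadlines, whereas a second machine already produces all of linear programming.

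Related work has treated other relaxations or avoided solving this one. For one machine without release dates, relaxations in linear ordering variables reduce to minimum cuts (Chudak and Hochbaum 1999, Correa and Schulz 2005, Ambühl and Mastrolilli 2009). Li (2023) solves interval-indexed relaxations to a fixed relative accuracy in nearly linear time, for polynomially bounded processing times. Jäger and Warode (2023) point out that the LP makes the preemptive parallel machine algorithm of Hall et al. only weakly polynomial, and they match its guarantee, without release dates, by a different method. We know of no earlier exact combinatorial algorithm, and of no hardness result, for the extensions considered here.

In Section 3 we allow release dates and deadlines on one machine. We replace Sidney's decomposition by one that takes these time windows into account. This gives a strongly polynomial algorithm for the relaxation (Theorem 3.4). For polynomially bounded integer data it also gives an exact randomized algorithm that runs in almost linear time (Theorem 3.5).

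In Section 4 we fix a number $m\ge2$ of machines and show that every rational polytope appears as a face of the relaxation. No release dates are needed, and the precedence constraints are chains of at most three jobs (Theorem 4.2). As far as strongly polynomial algorithms are concerned, this relaxation is therefore equivalent to general linear programming (Corollary 4.3). Results of this kind are known for two-commodity flows (Itai 1978; Ding, Kyng and Zhang 2022) and for three-way transportation problems (De Loera and Onn 2006).

The two machine construction uses exponentially large processing times. In Section 5 we obtain reductions with small numbers for three other relaxations, all with release dates (Theorem 5.1). Our results concern the exact solution of relaxations, and we claim no new approximation ratio.

## 2 Notation and definitions

For $J\subseteq N$ we write $p(J)=\sum_{j\in J}p_j$, $p^2(J)=\sum_{j\in J}p_j^2$ and $p*x(J)=\sum_{j\in J}p_jx_j$. We denote the restriction of $x$ to $J$ by $x|J$, and the componentwise minimum and maximum by $\wedge$ and $\vee$. A set $S\subseteq K$ is *initial in* $K$ if no arc goes from $K\setminus S$ to $S$.

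Let job $j$ have release date $r_j\ge0$ and deadline $d_j$. In terms of the midpoints $x_j=C_j-p_j/2$, the single machine relaxation, which we call LP (1), is to minimize $wx$ subject to

$$p*x(J)\ge p(J)^2/2\qquad\text{for all }J\subseteq N,\tag{1a}$$

$$x_j-x_i\ge (p_i+p_j)/2\qquad\text{for all }ij\in\mathcal A,\tag{1b}$$

$$r_j+p_j/2\le x_j\le d_j-p_j/2\qquad\text{for all }j\in N.\tag{1c}$$

Constraints (1a) and (1b) form the relaxation studied by Margot et al. (2003).

A missing deadline may be replaced by $\max_j r_j+2p(N)$. To see this, let $z$ be the midpoint vector of a sequence that respects $\mathcal A$ and starts at time $\max_j r_j+p(N)$. If $x$ is feasible, then $x\wedge z$ costs no more and satisfies (1b) and (1c). It also satisfies (1a), because $z_j\ge p(N)$ for all $j$.

For $K\subseteq N$, let $L(K)\subseteq\mathbb R^K$ be the polytope defined by those constraints (1b) and (1c) that involve only jobs of $K$. It is closed under $\wedge$ and $\vee$. Let $L_\lambda(K)$ be the set of minimizers of $(w-\lambda p)x$ over $L(K)$. This minimization is the dual of a minimum cost flow problem on the jobs of $K$ and one extra node.

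A *piece* is a pair $(K,t)$ consisting of a job set and a time. For $x\in\mathbb R^K$ and $J\subseteq K$, put

$$e^x_t(J)=p*x(J)-t\,p(J)-p(J)^2/2 .$$

This is the slack of the parallel inequality of $J$ on a machine that becomes available at time $t$. For disjoint sets $S$ and $J$ we have

$$e^x_t(S\cup J)=e^x_t(S)+e^x_{t+p(S)}(J).\tag{2}$$

We say that $x$ is

- *late* for $(K,t)$ if $e^x_t(J)\ge0$ for all $J\subseteq K$;
- *early* for $(K,t)$ if $e^x_t(J)\ge e^x_t(K)$ for all $J\subseteq K$;
- *balanced* if it is both, or equivalently if it is late and $e^x_t(K)=0$.

A late vector stays late when it is increased, and it satisfies $x_j-p_j/2\ge t$ for all $j\in K$. An early vector stays early when it is decreased. It satisfies $e^x_t(K)\le0$ and, by (2), $x_j+p_j/2\le t+p(K)$ for all $j\in K$.

Sections 4 and 5 can be read independently of Section 3.

## 3 Decompositions with Time Windows

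We solve LP (1) by ignoring the parallel inequalities and then splitting the job set at a most violated one. This follows the pattern of the decomposition algorithms of Fujishige (1980) and Groenevelt (1991) for separable objectives over polymatroids. The point to be proved is that the precedence constraints do not obstruct the split.

### 3.1 Splitting a Piece

**Lemma 3.1** *Let $(K,t)$ be a piece and let $x\in L(K)$. Let $S$ be an inclusion-minimal minimizer of $e^x_t$, and put $\bar S=K\setminus S$ and $T=t+p(S)$.*

(i) *We have $x_i+p_i/2<T$ for $i\in S$, and $x_j-p_j/2\ge T$ for $j\in\bar S$. In particular, $S$ is initial in $K$, and every arc from $S$ to $\bar S$ is slack at $x$.*

(ii) *The vector $x|S$ is early for $(S,t)$, and $x|\bar S$ is late for $(\bar S,T)$.*

(iii) *If $x\in L_\lambda(K)$, then $x|S\in L_\lambda(S)$ and $x|\bar S\in L_\lambda(\bar S)$.*

**Proof:** Part (i) follows from

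$$0>e^x_t(S)-e^x_t(S\setminus\{i\})=p_i(x_i+p_i/2-T),$$

$$0\le e^x_t(S\cup\{j\})-e^x_t(S)=p_j(x_j-p_j/2-T).$$

Part (ii) follows from (2) and the fact that $S$ minimizes $e^x_t$.

For (iii), suppose that one of the two restrictions is not optimal, and move it slightly toward a better vector. Since the arcs between $S$ and $\bar S$ are slack, this gives a better vector of $L(K)$, a contradiction. □

By (i), we can find $S$ by sorting the jobs by $x_j$ and taking the shortest prefix that minimizes $e^x_t$. The vector $x$ is late exactly when $S=\emptyset$.

The next lemma uses a standard lattice argument (Topkis 1978).

**Lemma 3.2** *Let $S$ be initial in $K$, and put $\bar S=K\setminus S$ and $T=t+p(S)$. If $L_\lambda(K)$ contains a late vector for $(K,t)$, then $L_\lambda(S)$ contains a late vector for $(S,t)$. If it contains an early vector, then $L_\lambda(\bar S)$ contains an early vector for $(\bar S,T)$.*

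**Proof:** Put $c=w-\lambda p$. Let $x\in L_\lambda(K)$ be late, let $y=x|S$, and take any $z\in L_\lambda(S)$. As $S$ is initial, replacing $y$ by $y\wedge z$ keeps $x$ in $L(K)$. Hence $c(y\wedge z)\ge cy$, and so

$$c(y\vee z)=cy+cz-c(y\wedge z)\le cz .$$

Thus $y\vee z\in L_\lambda(S)$, and this vector is late because $y$ is.

Now let $x\in L_\lambda(K)$ be early. By (2), $y=x|\bar S$ is early for $(\bar S,T)$. For $z\in L_\lambda(\bar S)$, replacing $y$ by $y\vee z$ keeps $x$ in $L(K)$. The same calculation shows that the early vector $y\wedge z$ lies in $L_\lambda(\bar S)$. □

Call an interval $[\alpha,\beta]$ a *bracket* of $(K,t)$ if $L_\alpha(K)$ contains an early vector and $L_\beta(K)$ contains a late one. To *split at* $\lambda\in[\alpha,\beta]$ is to apply Lemma 3.1 to some $x\in L_\lambda(K)$, and to replace the piece by $(S,t)$ followed by $(\bar S,T)$. An empty part is discarded. The two lemmas show that

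$$(S,t)\text{ has bracket }[\lambda,\beta],\qquad(\bar S,T)\text{ has bracket }[\alpha,\lambda].\tag{3}$$

This step plays the role of the parametric Sidney decomposition in Theorem 3.1 of Margot et al. (2003). With time windows, however, we assert it only for the LP and not for optimal schedules. The following criterion tells us when to stop splitting.

**Proposition 3.3** *Let $(K_1,\dots,K_{q+1})$ be an ordered partition of $N$, with $K_{q+1}$ possibly empty, such that each $H_h=K_1\cup\dots\cup K_h$ is initial. Put $t_h=p(H_{h-1})$, where $H_0=\emptyset$, and let $\lambda_1\ge\dots\ge\lambda_{q+1}=0$. Suppose that $x|K_h$ lies in $L_{\lambda_h}(K_h)$ for all $h$, is balanced for $(K_h,t_h)$ when $h\le q$, and is late when $h=q+1$. Then $x$ is optimal for LP (1).*

**Proof:** For any $J\subseteq N$, identity (2) gives

$$e^x_0(J)=\sum_h e^x_{p(J\cap H_{h-1})}(J\cap K_h)\ge\sum_h e^x_{t_h}(J\cap K_h)\ge0 .$$

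Equality holds throughout for $J=H_1,\dots,H_q$. If an arc goes from $i\in K_h$ to $j\in K_k$ with $h<k$, then $x_i+p_i/2\le t_{h+1}\le t_k\le x_j-p_j/2$. So $x$ is feasible.

Every feasible $y$ has cost

$$wy=\sum_{h\le q+1}(w-\lambda_hp)*y(K_h)+\sum_{h\le q}(\lambda_h-\lambda_{h+1})\,p*y(H_h),$$

and $x$ minimizes each term on the right. □

Both of our algorithms start in the same way. Two passes through the precedence graph either show that $L(N)$ is empty or find its least and greatest elements. LP (1) is feasible if and only if the greatest element exists and is late for $(N,0)$. Assume that this is so, and choose any $\beta_0\ge\max_jw_j/p_j$. The greatest element then lies in $L_{\beta_0}(N)$, and the least element lies in $L_0(N)$.

Apply Lemma 3.1 to the least element. Its restriction to $\bar S$ meets the requirements of Proposition 3.3 for $K_{q+1}$, so we set $\bar S$ aside. By Lemmas 3.1 and 3.2, the remaining piece $(S,0)$ has bracket $[0,\beta_0]$.

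After any further splits, (3) shows that the lower end of each bracket is at least the upper end of every later bracket. It therefore suffices to find, for every piece $(K,t)$, a number $\lambda$ in its bracket and a balanced vector in $L_\lambda(K)$.

### 3.2 A Strongly Polynomial Algorithm

**Theorem 3.4** *LP (1) reduces to fewer than $2n$ dual minimum cost flow problems, each with one additional equation. It can be solved in strongly polynomial time.*

**Proof:** Given a piece $(K,t)$ with bracket $[\alpha,\beta]$, solve

$$\min\{wx:\ x\in L(K),\ e^x_t(K)=0\}.\tag{4}$$

This problem is feasible, because $L(K)$ contains both an early and a late vector. Its Lagrangian dual is to maximize

$$\varphi(\lambda)=\min\{wx-\lambda e^x_t(K):\ x\in L(K)\}.$$

An early vector of $L_\alpha(K)$ shows that $\varphi(\lambda)\le\varphi(\alpha)$ for $\lambda\le\alpha$. A late vector of $L_\beta(K)$ shows that $\varphi(\lambda)\le\varphi(\beta)$ for $\lambda\ge\beta$. So $\varphi$ has a maximizer $\lambda\in[\alpha,\beta]$, and by duality every optimal solution $x$ of (4) lies in $L_\lambda(K)$.

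If $x$ is late, then it is balanced and the piece is finished. Otherwise we split at $\lambda$, using $x$. Both parts are nonempty, since $e^x_t(S)<0=e^x_t(\emptyset)=e^x_t(K)$. Hence fewer than $2n$ pieces ever arise.

It remains to solve (4), for which we use parametric search (Megiddo 1979; Norton, Plotkin and Tardos 1992). This method maximizes a concave piecewise linear function of $\lambda$ in strongly polynomial time. It requires a strongly polynomial evaluation algorithm in which the numbers depending on $\lambda$ are only added, compared and multiplied by constants. The minimum cost flow algorithm of Orlin (1993) evaluates $\varphi$ in this way.

Given a maximizer $\lambda$ and an optimal flow, complementary slackness describes $L_\lambda(K)$ by difference constraints. Its least and greatest elements are found by shortest path computations. Since $L_\lambda(K)$ contains a vector with $e^x_t(K)=0$, some convex combination of these two elements also satisfies this equation, and it solves (4). □

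### 3.3 Solving the LP with Logarithmically Many Flows

**Theorem 3.5** *Suppose that all data are integers at most $U$. Then LP (1) can be solved exactly by finding primal and dual solutions of $O(\log nU)$ minimum cost flow problems, with nearly linear additional work. Each problem has $O(n)$ nodes, $O(n+|\mathcal A|)$ arcs, and integer data of $O(\log nU)$ bits.*

We shall bisect all brackets simultaneously, in the manner of threshold methods for convex closure problems (see Hochbaum and Queyranne 2003). Bisection identifies the right face $L_\lambda(K)$, and the following lemma locates a balanced vector in that face. Put

$$\Phi(x,\tau)=\sum_{j\in K}p_j|x_j-\tau|.$$

**Lemma 3.6** *Let $F$ be a face of $L(K)$ that contains an early and a late vector for $(K,t)$. If $y$ minimizes $\Phi(\cdot,\tau)$ over $F$ for some $\tau$, and $e^y_t(K)=0$, then $y$ is balanced.*

**Proof:** Suppose not, and apply Lemma 3.1 to $y$. Then $e^y_t(S)<0$. The arcs from $S$ to $\bar S$ are slack at $y$, so none of them is among the equations defining $F$. Consequently, for any $z\in F$, we stay in $F$ if we move only $y|S$, or only $y|\bar S$, slightly toward the corresponding part of $z$.

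If $T\le\tau$, then $y_i<\tau$ for all $i\in S$. A late vector $z\in F$ has $p*z(S)>p*y(S)$, so moving $y|S$ toward $z|S$ decreases $\Phi$.

If $T>\tau$, then $y_j>\tau$ for all $j\in\bar S$. An early vector $z\in F$ has

$$e^z_t(K)-e^z_t(S)\le0<e^y_t(K)-e^y_t(S),$$

which means that $p*z(\bar S)<p*y(\bar S)$. Moving $y|\bar S$ toward $z|\bar S$ then decreases $\Phi$. Both cases contradict the choice of $y$. □

**Proof of Theorem 3.5:** Double all times, so that the constants in (1b) and (1c) are integers, and take $\beta_0=U$. The pieces are disjoint, so one flow problem for each piece can be merged into a single problem of the stated size.

*First phase.* In each round, split every piece at the midpoint of its bracket. After $O(\log nU)$ rounds, all brackets are shorter than $1/p(N)^2$. A bracket $[\alpha,\beta]$ then contains at most one fraction with denominator at most $p(N)$. Let $\lambda$ be this fraction, which is found by continued fractions, or let $\lambda=\alpha$ if there is none.

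Since $L(K)$ is defined by difference constraints and bounds, each of its edges is parallel to the incidence vector of some set $D\subseteq K$. The parameters for which a given vertex is optimal therefore form a closed interval whose finite endpoints have the form $w(D)/p(D)$. No such endpoint lies in $[\alpha,\beta]\setminus\{\lambda\}$. Hence $F=L_\lambda(K)$ contains both $L_\alpha(K)$ and $L_\beta(K)$, and Lemma 3.6 applies to it. One more flow computation describes $F$ by integer difference constraints and bounds.

*Second phase.* Minimizing $\Phi(\cdot,\tau)$ over $F$ is the dual of a minimum cost flow problem with two additional capacitated arcs per job. For $\tau=0$, a minimizer $y$ minimizes $p*y(K)$, so $e^y_t(K)\le0$. For $\tau=\max_jd_j$, a minimizer maximizes $p*y(K)$, so $e^y_t(K)\ge0$. Thus $O(\log nU)$ bisection steps give an integer $\tau$, with minimizers $y'$ for $\tau$ and $y''$ for $\tau+1$, such that

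$$e^{y'}_t(K)\le0\le e^{y''}_t(K).$$

Choose $\gamma\in[0,1]$ so that $y=(1-\gamma)y'+\gamma y''$ has $e^y_t(K)=0$. By Lemma 3.6, it is enough to show that $y$ minimizes $\Phi(\cdot,\tau+\gamma)$ over $F$.

We use a rounding argument familiar from discrete convexity (Murota 2003). Take $x\in F$ and a uniform random $\theta\in[0,1)$. Apply the map $\xi\mapsto\lfloor\xi+\theta\rfloor$ to every $x_j$ and to $\tau+\gamma$. The rounded vector lies in $F$. The rounding is monotone and unbiased, so it preserves $\Phi$ in expectation. Therefore

$$\Phi(x,\tau+\gamma)\ge(1-\gamma)\Phi(y',\tau)+\gamma\Phi(y'',\tau+1)\ge\Phi(y,\tau+\gamma),$$

where the last step uses the joint convexity of $\Phi$. □

When $U$ is polynomial in $n$, we may compute the flows by the algorithm of Chen et al. (2022), and the dual solutions by that of Bernstein, Nanongkai and Wulff-Nilsen (2022). LP (1) is then solved exactly, with high probability, in time $(n+|\mathcal A|)^{1+o(1)}$.

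## 4 Faces of the LP Relaxation: two machines and chains

On one machine, if the parallel inequality of $J$ is tight, then the jobs of $J$ finish by time $p(J)$ and all other jobs start no earlier (Margot et al. 2003, Lemma 4.1). The arcs leaving $J$ then impose nothing further. On two machines, an arc can carry the value of a variable from one side of a tight set to the other. We use chains as variables, and the differences of nested tight sets as equations.

### 4.1 Representing a Polytope

Let

$$\Pi=\{\zeta:\ \bar A\zeta=\bar b,\ \mathbf 0\le\zeta\le\mathbf 1\},$$

where $\bar A$ has no zero row and all entries of $\bar A$ and $\bar b$ are integers of absolute value at most $U$. Let $\nu$ be the total number of rows, columns and nonzero entries of $\bar A$. Every rational polytope is affinely isomorphic to such a set $\Pi$, by way of its scaled slack variables.

A system $Az=b$, $z\ge\mathbf 0$ with integer data is a *positive form* of $\Pi$ if the following conditions hold:

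- The matrix $A=(a_{iv})$ is nonnegative and has no zero row.
- Every column of $A$ has between one and three nonzero entries.
- We have $0\le b_i\le\sum_va_{iv}$ for every row $i$, and every solution satisfies $z\le\mathbf 1$.
- The solution set is empty if $\Pi$ is empty. Otherwise, deleting some coordinates maps it bijectively onto $\Pi$.

The form is *lacunary* if the nonzero entries of each row, in increasing order, start at 2 or more and grow by a factor of at least 3 at each step.

**Lemma 4.1** *With $O(\nu)$ arithmetic operations one can compute a positive form of $\Pi$ with entries $O(\nu U)$, and a lacunary positive form with entries of polynomial length. Both have $O(\nu)$ nonzero entries.*

**Proof:** Consider a variable $\zeta$ that occurs in $k$ equations, taking $k=1$ if it occurs in none. Replace it by the sequence $\zeta^1,\eta^1,\dots,\zeta^k,\eta^k$, with the *linking equations*

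$$\zeta^h+3\eta^h=1\quad(h\le k),\qquad\zeta^{h+1}+3\eta^h=1\quad(h<k).$$

Replace its $h$th occurrence $a\zeta$ by $a\zeta^h$ if $a>0$, and by $a-3a\eta^h$ if $a<0$. Moving the constants to the right gives the first form.

For the second form, take each non-linking equation $\sum_{h=1}^k\gamma_hz_h=\beta$ and let $\gamma=\max_h\gamma_h$. Using new variables $\xi_h\ge0$, replace this equation by

$$\gamma_hz_h+3^h\gamma\,\xi_h=\gamma\quad(h\le k),\qquad\sum_{h=1}^k3^h\gamma\,\xi_h=k\gamma-\beta .$$

Each $z_h\in[0,1]$ determines a value $\xi_h\in[0,1]$, and the last equation is then equivalent to the original one. Finally, multiply all equations by 2.

If the condition $0\le b_i\le\sum_va_{iv}$ fails in either system, then $\Pi$ is empty, and we output the system $2z=0$, $2z=1$ instead. □

We say that an instance of a relaxation, together with positive weights and a number $\omega$, *represents* $\Pi$ if two conditions hold. First, every feasible solution has value at least $\omega$. Second, the face of solutions of value exactly $\omega$ is mapped onto $\Pi$ by deleting coordinates and translating. The representation is *faithful* if this map is a bijection. Solving the relaxation then either produces a point of $\Pi$ or shows that $\Pi$ is empty.

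In each construction below we have $p_j\ge1$ for all $j$, and we specify the face by a list of tight constraints. The parallel inequalities in the list are nested and include that of $N$. To obtain $w$ and $\omega$, add the listed constraints, giving multiplier $n$ to the inequality of $N$. The only negative coefficients come from arcs, so all weights are positive. The computation takes a linear number of operations.

### 4.2 The Construction

For $m$ machines it is convenient to use the start times $s_j=C_j-p_j$. Given an integer $\kappa\ge m$, define

$$\sigma(J)=2m\;p*s(J)+\kappa\,p^2(J)-p(J)^2 .$$

We consider the relaxation

$$\min\{ws:\ s\ge\mathbf 0,\quad s_j\ge s_i+p_i\ \ (ij\in\mathcal A),\quad\sigma(J)\ge0\ \ (J\subseteq N)\}.\tag{5}$$

The choice $\kappa=m$ gives the inequalities $p*C(J)\ge p(J)^2/(2m)+p^2(J)/2$ used by Queyranne and Schulz (2006). The choice $\kappa=2m-1$ gives the inequalities $p*C(J)\ge(p(J)^2+p^2(J))/(2m)$ used by Hall et al. (1997).

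**Theorem 4.2** *Fix integers $\kappa\ge m\ge2$. Every polytope $\Pi$ as above is faithfully represented by an instance of (5) with $O(\nu)$ jobs and rational data, whose precedence graph consists of disjoint chains of at most three jobs. The instance is computed by $O(\nu)$ arithmetic operations on numbers of polynomial length.*

**Proof:** Take a lacunary positive form $Az=b$ with rows $1,\dots,k$. We construct blocks of jobs $B_0,\dots,B_k$, and put $H_i=B_0\cup\dots\cup B_i$ and $H_{-1}=\emptyset$. For $J\subseteq B_i$, let

$$\sigma_i(J)=\sigma(J)-2p(H_{i-1})p(J).$$

Disjoint sets satisfy $\sigma(J\cup J')=\sigma(J)+\sigma(J')-2p(J)p(J')$. It follows that

$$\sigma(J)\ge\sum_i\sigma_i(J\cap B_i)\quad\text{for all }J\subseteq N,\text{ with equality for }J=H_0,\dots,H_k.\tag{6}$$

*The jobs.* Block $B_0$ consists of $\kappa$ jobs of length 1. For $i\ge1$, suppressing the index $i$, put

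$$R=p(H_{i-1}),\qquad a=\sum_va_{iv},\qquad R'=(1+a)R .$$

Block $B_i$ is the union of two sets $X$ and $F$. The set $X$ contains a job $(i,v)$ of length $Ra_{iv}$ for each nonzero $a_{iv}$, so that $R+p(X)=R'$. For each variable $v$, the jobs $(i,v)$ form a chain in increasing order of $i$. There are no other arcs.

Let $o_{iv}$ be the total length of the predecessors of $(i,v)$, and note that $o_{iv}\le R-1$. Define

$$\Delta=2mR\Big(b_i+\sum_va_{iv}o_{iv}\Big)+R^2\Big(\kappa\sum_va_{iv}^2-a^2-2a\Big),\qquad u=4R'+\frac{\Delta}{2\kappa R'} .$$

The set $F$ consists of $\kappa$ jobs, of lengths $u+2R'$, $u-2R'$ and, $\kappa-2$ times, $u$.

We check that these lengths are positive. Let $a_1<a_2<\cdots$ be any selection of the nonzero entries of row $i$. By lacunarity and induction, $a_h\ge2(1+a_1+\dots+a_{h-1})$. Therefore

$$\Big(\sum_ha_h\Big)^2+2\sum_ha_h=\sum_ha_h\big(a_h+2(1+a_1+\dots+a_{h-1})\big)\le2\sum_ha_h^2.\tag{7}$$

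Since $\kappa\ge2$, this gives $\Delta\ge0$. So $u\ge4R'$, and every job of $F$ has length at least $2R'$.

*The face.* We require that the jobs of $B_0$ and of all the sets $F$ start at time 0, that all arcs be tight, and that $\sigma(H_i)=0$ for all $i$.

The first two requirements determine $s$ from the start times $z_v\ge0$ of the chains, because job $(i,v)$ starts at $z_v+o_{iv}$. Direct substitution gives $\sigma_0(B_0)=0$ and, for $i\ge1$,

$$\sigma_i(X)=\Delta+2mR\,((Az)_i-b_i),\qquad\sigma(F)=8\kappa R'^2,\qquad p(F)=\kappa u .$$

By the choice of $u$,

$$\sigma_i(B_i)=\sigma_i(X)+\sigma(F)-2R'\kappa u=2mR\,((Az)_i-b_i).$$

In view of (6), the third requirement is therefore exactly $Az=b$.

*Feasibility.* Conversely, let $z\ge\mathbf 0$ solve $Az=b$, and define $s$ as above. By (6), it suffices to show that $\sigma_i(J)\ge0$ for all $J\subseteq B_i$. For $i=0$ we have $\sigma_0(J)=|J|(\kappa-|J|)\ge0$. For $i\ge1$ there are three cases.

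CASE 1: $J\subseteq X$. The inequality follows from $s\ge\mathbf 0$ and (7).

CASE 2: $J=V\cup F'$, where $V\subseteq X$ and $\emptyset\ne F'\subsetneq F$. Let $h=|F'|\le\kappa-1$. The Cauchy–Schwarz inequality gives

$$\sigma(F')\ge(\kappa/h-1)\,p(F')^2\ge p(F')^2/h\ge2R'p(F').$$

Hence $\sigma_i(J)=\sigma_i(V)+\sigma(F')-2(R+p(V))p(F')\ge0$.

CASE 3: $J=B_i\setminus W$, where $W\subseteq X$. Since $z\le\mathbf 1$, every $j\in W$ has $s_j\le R$. Also $p_j\le R'$. Using $\sigma_i(B_i)=0$ and $p(J)\ge\kappa u$, we get

$$\sigma_i(J)=2(R+p(J))p(W)-\sigma(W)\ge\sum_{j\in W}p_j(2\kappa u-2ms_j-\kappa p_j).$$

Each term is positive, because $2\kappa u\ge8\kappa R'$ and $2ms_j+\kappa p_j\le3\kappa R'$.

So the start times of the chains map the face bijectively onto the solution set of the positive form.

*Size of the numbers.* After cancelling $R$, the formula for $u$ is an integer linear combination of $R$, $b_i$ and the $o_{iv}$, divided by $2\kappa(1+a)$. Each block therefore multiplies a common denominator of the lengths by at most $2\kappa(1+a)$. It multiplies their sum by $O(\kappa(1+a+b_i))$. Thus all numbers have polynomial length. □

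**Example:** For $m=\kappa=2$ and the single equation $2z=1$, the job lengths are $1,\ 1,\ 4,\ 109/3,\ 37/3$. If the third job starts at $z$ and the others start at 0, then $\sigma(N)=16z-8$. □

**Corollary 4.3** *Fix integers $\kappa\ge m\ge2$. Relaxation (5) can be solved in strongly polynomial time if and only if general linear programming can. The same holds when the precedence graph is restricted to disjoint chains of at most three jobs.*

**Proof:** By duality, solving an LP reduces to solving at most two systems $\bar A\zeta=\bar b$, $\zeta\ge\mathbf 0$ with integer data. By Cramer's rule, a solvable system has a solution whose entries are at most

$$\Gamma=\prod_i\Big(1+|\bar b_i|+\sum_v|\bar a_{iv}|\Big).$$

Replacing $\bar A$ by $\Gamma\bar A$, we may impose $\zeta\le\mathbf 1$ and apply Theorem 4.2.

Conversely, the substitution $x_j=ms_j+\kappa p_j/2$ turns the inequalities $\sigma(J)\ge0$ into (1a). The polyhedron defined by (1a) is the projection of the system

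$$x_j\ge p_j/2+\sum_{i\ne j}p_i\delta_{ij},\qquad\delta_{ij}+\delta_{ji}=1,\qquad\delta\ge\mathbf 0$$

(Wolsey 1990; see Queyranne and Schulz 1996). So (5) can be written as an LP of polynomial size. □

Whether linear programming has a strongly polynomial algorithm is the ninth problem of Smale (1998). We do not know the complexity of (5) for chains of at most two jobs.

## 5 Reductions with Small Numbers

We now show that three standard modifications of LP (1) can represent $\Pi$ without large numbers. Each keeps the release dates and has no deadlines.

- **(D) Precedence delays.** A number $\ell_{ij}\ge0$ is added to the right side of (1b), as in Queyranne and Schulz (2006).
- **(M) Many machines.** The right side of (1a) becomes $p(J)^2/(2m)$, where $m$ is part of the input.
- **(S) Shifted parallel inequalities.** The right side of (1a) becomes $p(J)\big(\min_{j\in J}r_j+p(J)/2\big)$, as in Goemans (1996).

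**Theorem 5.1** *Each of (D), (M) and (S) has an instance that represents $\Pi$, has $O(\nu)$ jobs, arcs and machines, and has integer data bounded by a polynomial in $\nu U$. It is computed by $O(\nu)$ arithmetic operations. For (D) and (S), the representation is faithful and the precedence graph consists of disjoint chains. For (M), the graph is an out-forest.*

The first two constructions rest on the following lemma.

**Lemma 5.2** *Let $N$ be partitioned into consecutive blocks $B_i$, and let $H_i$ be the union of the blocks up to $B_i$. Put $c_i=(p(H_{i-1})+p(B_i)/2)/m$, and let $y_j=x_j-c_i$ for $j\in B_i$. The inequalities $p*x(J)\ge p(J)^2/(2m)$ are tight for all $J=H_i$ if and only if $p*y(B_i)=0$ for all $i$. If, in addition, $|y_j|\le p(B_i)/(4m)$ for all $i$ and all $j\in B_i$, then they hold for every $J\subseteq N$.*

**Proof:** For $J\subseteq B_i$ and $t=p(H_{i-1})$ we have

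$$e^{mx}_t(J)=m\;p*y(J)+p(J)\,p(B_i\setminus J)/2 .$$

Together with (2), this proves the first claim. Under the additional hypothesis, $p*y(J)=-p*y(B_i\setminus J)$ gives

$$m\,|p*y(J)|\le\min\{p(J),p(B_i\setminus J)\}\,p(B_i)/4\le p(J)\,p(B_i\setminus J)/2 .$$

So $e^{mx}_t(J)\ge0$. Summing over the blocks with (2) proves the second claim. □

**Proof of Theorem 5.1:** Take the positive form $Az=b$ with small entries from Lemma 4.1.

For (D) and (M), row $i$ gives a block $B_i$ of *row jobs*. It contains a job $(i,v)$ of length $8ma_{iv}$ for each nonzero $a_{iv}$, and a job $(i,0)$ of length $8mb_i$ if $b_i>0$. We shall arrange that, on the face,

$$y_{(i,v)}=z_v\ge0,\qquad y_{(i,0)}=-1.\tag{8}$$

Then $p*y(B_i)=8m((Az)_i-b_i)$. Moreover, every solution $z$ gives $|y_j|\le1\le p(B_i)/(4m)$ for all row jobs.

*Case (D).* Here $m=1$, and there are only row jobs. For each variable $v$, chain the jobs $(i,v)$ in increasing order of $i$. An arc from $j\in B_i$ to $j'\in B_{i'}$ gets the delay

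$$c_{i'}-c_i-(p_j+p_{j'})/2\ge0,$$

so that its constraint reads $y_{j'}\ge y_j$.

The first job $j\in B_i$ of each such chain gets release date $c_i-p_j/2$, which means $y_j\ge0$. The job $j=(i,0)$ gets release date $c_i-1-p_j/2$, which is positive. All other release dates are 0.

The face is given by tightness of all arcs, all sets $H_i$, and the release dates of the jobs $(i,0)$. On this face (8) holds and $Az=b$. Conversely, by Lemma 5.2, every solution $z$ gives a point of the face, and this point is unique.

*Case (M).* Add a *root* job for every variable $v$ and for $v=0$. For every row job $j=(i,v)$, add a *connector* job that follows root $v$ and precedes $j$. Let $n_0$ be the number of roots and connectors, and put $m=2n_0$. Let $\Lambda$ be twice the total length of the row jobs.

The roots and connectors belong to a first block $B_0$, which will have total length $10m\Lambda$. Thus $c_0=5\Lambda$, and $10\Lambda\le c_i\le10.5\Lambda$ for $i\ge1$. The jobs of $B_0$ are as follows.

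- Each root has length 4 and release date $4\Lambda-4$, except that root 0 has release date $4\Lambda-5$.
- The connector of a row job $j\in B_i$ has length $c_i-p_j/2-4\Lambda$. This is a multiple of 4 between $5.5\Lambda$ and $6.5\Lambda$.
- For each root or connector $j$, there are four isolated *filler* jobs of length $5\Lambda-p_j/4$.

Only the roots have nonzero release dates. We obtain $p(B_0)=20\Lambda n_0=10m\Lambda$, and the fillers account for at least half of this length.

The face is given by tightness of all arcs, all sets $H_i$, and the release date of root 0. Write the completion time of root $v$ as $4\Lambda+z_v$. Then (8) holds on the face, and $Az=b$.

Conversely, a solution $z$ determines the midpoints of all jobs except the fillers. Roots and connectors have $|y_j|\le2.5\Lambda=p(B_0)/(4m)$. Give all fillers the common value of $y$ for which $p*y(B_0)=0$. As they carry at least half of the length, this value is also at most $2.5\Lambda$ in absolute value. Their midpoints are then at least $2.5\Lambda$, so their start times are nonnegative. Lemma 5.2 shows that the resulting vector lies in the face.

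*Case (S).* We partition the jobs into *levels* $G_0,G_1,\dots$ and put $H_h=G_0\cup\dots\cup G_h$. All lengths will be even. Level $G_0$ is a single *central job* of length $Q^2$, where $Q$ is the total length of all other jobs.

Let $c=p(N)/2$ and $y_j=x_j-c$. Give every job of $G_h$ the release date $c-p(H_h)/2$. If $G_h$ is the last level that meets $J$, the shifted inequality of $J$ becomes

$$p*y(J)\ge-p(J)\,p(H_h\setminus J)/2.\tag{9}$$

The release date constraints are the singleton cases of (9).

Suppose that the central job has $y_j=0$ and that all jobs have $|y_j|\le Q$. Then (9) holds automatically whenever $J\ne H_h$. Indeed, if $J$ omits the central job, the right side is at most $-Q\,p(J)$. If $J$ contains it, the right side is at most $-Q^2$ and the left side is at least $-Q^2$. So only the inequalities $p*y(H_h)\ge0$ need to be checked.

After $G_0$, each variable $v$ contributes two singleton levels, $\{f_v\}$ followed by $\{f'_v\}$, with jobs of length 4. Then each row $i$ contributes two levels. The first contains a job $(i,v)$ of length $2a_{iv}$ for each nonzero $a_{iv}$, together with a job $g_i$ of length 2. The second is a singleton $\{g'_i\}$.

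For each $v$, form a chain consisting of the jobs $(i,v)$ in decreasing order of $i$, followed by $f_v$. Put $z_v=y_{f_v}$. When the arcs of this chain are tight, we have $y_{(i,v)}=z_v-o_{iv}$ for integer constants $o_{iv}\ge3$. Put

$$\gamma_i=\sum_va_{iv}o_{iv}-b_i,$$

which is at least 2 because $b_i\le\sum_va_{iv}$. Give $g'_i$ the length $2(\gamma_i-1)$, and add an arc from $g'_i$ to $g_i$. Release dates increase along every arc.

The face is given by tightness of all arcs and of all sets $H_h$, except those whose last level is some $\{f_v\}$. Going through the levels in order, these equations and the remaining inequalities $p*y(H_h)\ge0$ say precisely the following:

- The central job has $y=0$.
- For each variable, $z_v\ge0$ and $y_{f'_v}=-z_v$.
- For each row, $y_{g'_i}=0$, hence $y_{g_i}=\gamma_i$, and $\sum_va_{iv}(z_v-o_{iv})+\gamma_i=0$.

The last equation is $(Az)_i=b_i$. Conversely, a solution $z$ determines all the $y_j$, and $z\le\mathbf 1$ implies $|y_j|\le Q$. The resulting vector therefore satisfies every inequality (9) and lies in the face. □

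**Corollary 5.3** *Let $\gamma\ge1$. Suppose that, for one of (D), (M) and (S) with polynomially bounded integer data, the optimal value can be compared with a given number in time $(n+|\mathcal A|)^{\gamma+o(1)}$. Then the feasibility of any system $\bar A\zeta=\bar b$, $\mathbf 0\le\zeta\le\mathbf 1$ with polynomially bounded integer data can be decided in time $\nu^{\gamma+o(1)}$.*

**Proof:** Apply Theorem 5.1 and compare the optimal value with $\omega$. □

In particular, an extension of Theorem 3.5 to any one of these three relaxations would give an almost linear time algorithm for all such linear systems.
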